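\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\h}{\mathbf{h}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\WW}{\mathbf{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\loc}{\mathrm{loc}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\TV}{TV}
\allowdisplaybreaks

\title{Zero relaxation limit and optimal convergence rate\\ for a third-order multiclass traffic flow model}
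\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Traffic flow models of different order are linked by relaxation terms. For a third-order model with dynamic hesitation, Gerster and Visconti have related the sub-characteristic condition to the sign of a formal Chapman-Enskog correction of the Aw-Rascle-Zhang model. In this work, we prove the relaxation limit itself, globally in time and in the presence of shocks and contacts. Under the sub-characteristic condition, entropy solutions exist for all measurable data in an invariant domain without vacuum, and they converge strongly to the entropy solution of the Aw-Rascle-Zhang model. For data of bounded variation, which may be large and far from equilibrium, the $L^1$-error is of order $\sqrt{\eps t}+\eps$. This rate is optimal, and the estimate fails when the sub-characteristic condition is violated. Furthermore, the first-order correction is shown to be accurate to order $\eps^2$ as long as the limit is smooth. The proofs use neither convexity nor a total variation bound for the relaxed system.
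\end{abstract}

\section{Introduction}
Macroscopic descriptions of traffic form a hierarchy. In the Lighthill-Whitham-Richards (LWR) model, the velocity is a given function of the density. The Aw-Rascle-Zhang (ARZ) model~\cite{AR,Zhang} attaches to each driver a quantity $\omega=v+P(\rho)$, where the hesitation $P$ is again a given function of the density. This model and its multiclass extensions are limits of microscopic car-following dynamics~\cite{AKMR,BR}. Gerster and Visconti~\cite{GV} have added a third-order model (TOM), in which the hesitation obeys an equation of its own.

Neighbouring levels of this hierarchy are connected by relaxation terms with a small time scale $\eps>0$. One expects the lower level to be recovered for $\eps\to0$ if its characteristic speeds lie between those of the higher level~\cite{Whitham,CLL}. For the relaxation of the TOM model to the ARZ model, the main result of Gerster and Visconti~\cite[Th.~4.1]{GV} computes the first-order Chapman-Enskog correction and shows that its coefficient is positive under this sub-characteristic condition. In~\cite{GV2} they carry the expansion to second order for a related model. These expansions are formal. They presuppose smooth solutions near equilibrium and do not estimate the distance between solutions of the two models.

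Rigorous results are of two kinds. For smooth limits, there is a general theory of convergence~\cite{Tzavaras} and of the validity of the first-order correction~\cite{YY}. Beyond the formation of shocks, the known results depend on the structure of the system. Uniform bounds on the total variation are available, for instance, for chromatography~\cite{BS} and for the Jin-Xin model with small data~\cite{Bianchini}. Error estimates have been derived from $L^1$-contraction~\cite{KT} or from one-sided Lipschitz bounds~\cite{KuT,STW}. Semilinear systems with space-dependent relaxation are treated in~\cite{PST}.

The results closest to ours concern the relaxation of the ARZ model to the LWR model. Goatin and Laurent-Brouty~\cite{GL} have proved convergence to a weak solution. Very recently, Guerra and Meroni~\cite[Th.~1.1]{GM} have proved convergence to the entropy solution, for large data of bounded variation and without convexity assumptions. Their theorem gives no rate, and it rests on a total variation bound that is specific to this system of size two. In the TOM model the relaxation interacts with the variations of $\omega$, the limit is itself a system, and we know of no such bound.

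In this work, we establish the relaxation limit for the TOM model. Under the sub-characteristic condition, which need not be strict, all entropy solutions with measurable data in an invariant domain converge to the entropy solution $(\bar\rho,\bar z)$ of the ARZ model. If the data have finite total variation $\T$, the conserved variables satisfy
\[
\big\|(\rho^\eps,z^\eps)(t)-(\bar\rho,\bar z)(t)\big\|_{L^1(\R)}\le C\,\T(1+\T)\big(\sqrt{\eps t}+\eps\big)
\qquad\text{for all } t,\eps>0.
\]
This is Theorem~\ref{ThMain}, our main result. The data need not be small or close to equilibrium, but vacuum is excluded. Theorem~\ref{ThCE} turns the expansion of~\cite[Th.~4.1]{GV} into an error estimate of order $\eps^2$. Theorem~\ref{ThSharp} shows that the rate $\sqrt{\eps t}$ cannot be improved and that the sub-characteristic condition is necessary for the estimate.

Several of our tools are classical. We use Kru\v{z}kov entropies~\cite{Kruzkov} that are adapted to the steady states, as in~\cite{BJ,AP,PST}. Our relative entropy extends a member of the entropy family in~\cite{GM} to reference states that are neither constant nor in equilibrium. The comparison with an implicit Euler scheme, and the treatment of the resulting recursion, come from nonlinear semigroup theory~\cite{CL,Benilan,Kobayashi}. Error estimates that avoid any regularity of the approximate solution go back to~\cite{CG}. The new observation is that the dissipation caused by the relaxation compensates, pointwise, for the deviation from equilibrium once the Euler step is a sufficiently large multiple of $\eps$. Hence, the semigroup argument applies without a contraction property of the relaxed system.

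Section~\ref{SecModel} recalls the model and defines entropy solutions. Section~\ref{SecEntropy} derives the relative entropy inequality. The relaxation limit and its first-order correction are the subject of Section~\ref{SecRelax}, and optimality is discussed in Section~\ref{SecSharp}. The appendix constructs solutions from the microscopic dynamics.

\section{The third-order model with relaxation}\label{SecModel}

\subsection{Microscopic and macroscopic description}
Let car $i$ have position $x_i$, velocity $v_i$, hesitation $h_i$ and local density $\rho_i=\Delta/(x_{i+1}-x_i)$, where $\Delta$ is the length of a car. The model of~\cite{GV}, with relaxation towards an equilibrium hesitation $\HH(\rho)$, is
\begin{equation}\label{Micro}
\dot x_i=v_i,\qquad
\frac{\mathrm d}{\mathrm dt}\big(v_i+q(h_i)\big)=0,\qquad
\frac{\mathrm d}{\mathrm dt}\big(h_i-\h(\rho_i)\big)=\frac{\HH(\rho_i)-h_i}{\eps}.
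\end{equation}
With $\WW(\rho)\coloneqq\rho\big(\HH(\rho)-\h(\rho)\big)$, its macroscopic counterpart is
\begin{equation}\label{TOM}\tag{TOM}
\begin{cases}
\partial_t\rho+\partial_x(\rho v)=0,\\
\partial_t z+\partial_x(zv)=0,\\
\partial_t w+\partial_x(wv)=\dfrac{\WW(\rho)-w}{\eps}
\end{cases}
\quad\text{for}\quad v=\frac z\rho-q(h),\quad h=\frac w\rho+\h(\rho).
\end{equation}
The local equilibrium $w=\WW(\rho)$ gives the homogeneous ARZ model
\begin{equation}\label{ARZ}\tag{ARZ}
\partial_t\rho+\partial_x(\rho V)=0,\quad \partial_tz+\partial_x(zV)=0
\quad\text{for}\quad V=\frac z\rho-P(\rho),\quad P\coloneqq q\circ\HH.
\end{equation}
With $\mu(\rho)\coloneqq\rho\, q'(\HH(\rho))\big(\h'(\rho)-\HH'(\rho)\big)$, the first-order correction is
\begin{equation}\label{CEEuler}
\partial_t\rho+\partial_x(\rho V)=-\eps\,\partial_x\big(\rho\mu(\rho)\partial_xV\big),\qquad
\partial_tz+\partial_x(zV)=-\eps\,\partial_x\big(z\mu(\rho)\partial_xV\big).
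\end{equation}

\begin{remark}
In~\cite[Th.~4.1]{GV}, the source term and the right-hand sides of~\eqref{CEEuler} are printed with the opposite sign. With that sign, $w-\WW(\rho)$ grows like $e^{t/\eps}$ for spatially constant solutions. We use the attracting sign, as in~\cite{GV2}. Since $V$ decreases in $\rho$ for fixed $z/\rho$, this is also the sign for which $\mu>0$ yields forward diffusion. The stability criterion of~\cite{GV} is unchanged.
\end{remark}

Throughout, $J=[\rho_-,\rho_+]\subset(0,\infty)$ is an interval of densities, and $\h,\HH\in C^2(J)$ and $q\in C^2(\HH(J))$ have positive derivatives. We fix bounds $v_-<v_+$ and $\omega_-\le\omega_+$ such that
\begin{equation}\label{NoVacuum}
[\omega_--v_+,\ \omega_+-v_-]\subset P(J).
\end{equation}
For $P(\rho)=\rho^\alpha$ with $\alpha>0$, such an interval $J$ exists exactly if $v_+<\omega_-$, which is the usual condition that prevents vacuum in the ARZ model. Except in Theorem~\ref{ThSharp}, we assume the \textbf{sub-characteristic condition}
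\begin{equation}\label{SC}\tag{SC}
\HH'(\rho)\le\h'(\rho)\qquad\text{for all }\rho\in J.
\end{equation}
Unless stated otherwise, constants $C$ depend only on $q,\h,\HH,J,v_\pm$ and $\omega_\pm$.

\subsection{Lagrangian coordinates and the invariant domain}
We set $\tau=1/\rho$, $\omega=z/\rho$, $k=w/\rho$ and
\[
a(\tau)\coloneqq\h(1/\tau),\qquad b(\tau)\coloneqq\HH(1/\tau),\qquad K\coloneqq b-a,\qquad p\coloneqq q\circ b.
\]
The functions $a,b,q$ are extended to $\R$ by their tangents at the endpoints. Their derivatives are then Lipschitz continuous, bounded and bounded away from zero. Condition~\eqref{SC} becomes $a'\le b'<0$, so that $K'\ge0$. We put
\[
\Lambda\coloneqq\max q'\cdot\max|a'|\qquad\text{and}\qquad M\coloneqq\frac{\max|a'|}{\min|b'|}\ge1.
\]
In the Lagrangian coordinate $X$, the quantity $\omega=\omega(X)$ is independent of time and~\eqref{TOM} becomes
\begin{equation}\label{Lag}
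\partial_t\tau-\partial_Xv=0,\qquad \partial_tk=\frac{K(\tau)-k}{\eps}
\qquad\text{for}\quad v=\omega-q(h),\quad h=k+a(\tau).
\end{equation}
The Eulerian solution is recovered through the position $x(t,X)=\int_0^X\tau(0,Y)\dd Y+\int_0^tv(s,X)\dd s$, which satisfies $\partial_Xx=\tau$ and $\partial_tx=v$. For densities in $J$ this change of variables is bi-Lipschitz and preserves weak solutions~\cite{Wagner}.

The spacing at which a driver travels with velocity $c$, its equilibrium value and the relaxation term are
\[
\Theta(c,k)\coloneqq a^{-1}\big(q^{-1}(\omega-c)-k\big),\qquad
\theta(c)\coloneqq p^{-1}(\omega-c),\qquad
R(c,k)\coloneqq K\big(\Theta(c,k)\big)-k.
\]
The dependence on $\omega$, and hence on $X$, is suppressed. Thus $\tau=\Theta(v,k)$ and $\eps\partial_tk=R(v,k)$. The partial derivatives of $\Theta$ are bounded and Lipschitz continuous, and
\begin{equation}\label{ThetaBounds}
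\Theta_c\ge\frac1\Lambda,\qquad \theta'\ge\frac1\Lambda,\qquad \Theta_k\ge\frac1{\max|a'|},\qquad \Theta\big(c,K(\theta(c))\big)=\theta(c).
\end{equation}
Since $K'\ge0$, the function $R$ is nondecreasing in $c$. Since $a(\Theta(c,k))+k=b(\theta(c))$, we also have
\begin{equation}\label{Rformula}
R(c,k)=b\big(\Theta(c,k)\big)-b\big(\theta(c)\big).
\end{equation}
Hence, $R$ is decreasing in $k$ and vanishes at $k=K(\theta(c))$. We work in the domain
\[
\D\coloneqq\Big\{(\tau,\omega,k)\ \Big|\ \omega_-\le\omega\le\omega_+,\ \ v_-\le v\le v_+,\ \ K\big(\theta(v_-)\big)\le k\le K\big(\theta(v_+)\big)\Big\}.
\]
It contains all equilibrium states with $\omega\in[\omega_-,\omega_+]$ and $v\in[v_-,v_+]$. By~\eqref{ThetaBounds}, its elements satisfy
\begin{equation}\label{TauBounds}
\theta(v_-)\le\tau\le\theta(v_+),\qquad\text{i.e.}\qquad \omega-p(\tau)\in[v_-,v_+].
\end{equation}
By~\eqref{NoVacuum}, we have $\rho\in J$ and $h\in\HH(J)$ on $\D$. Therefore, the extension of $a,b,q$ does not affect solutions with values in $\D$.

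\subsection{Entropy solutions}
\begin{definition}\label{DefEntropy}
Let $(\tau_0,\omega,k_0):\R\to\D$ be measurable. An \emph{entropy solution} is a distributional solution $(\tau,k)\in C([0,\infty);L^1_\loc(\R))$ of~\eqref{Lag} with these initial values, such that $(\tau,\omega,k)\in\D$ almost everywhere and
\begin{equation}\label{Entropy}
\partial_t\big|\tau-\Theta(c,k)\big|-\partial_X|v-c|+\sgn(v-c)\,\Theta_k(c,k)\,\partial_tk\le0
\end{equation}
holds in the sense of distributions for all $c\in[v_-,v_+]$. Here, $\sgn0=0$.
\end{definition}

Note that $\partial_tk$ is a bounded function. For $c\notin[v_-,v_+]$, relation~\eqref{Entropy} holds with equality by~\eqref{Lag}. Across a shock of the first family, $\omega$ and $k$ are continuous, and~\eqref{Entropy} is Kru\v{z}kov's condition for the flux $\tau\mapsto-v$. It imposes no restriction on contacts.

The ARZ model is the special case $\h=\HH$. Then $K=0$ and $k=0$, the parameter $\eps$ drops out, and an entropy solution $\bar\tau$ with velocity $\bar v=\omega-p(\bar\tau)\in[v_-,v_+]$ satisfies
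\begin{equation}\label{ARZLag}
\partial_t\bar\tau-\partial_X\bar v=0,\qquad \partial_t\big|\bar\tau-\theta(c)\big|-\partial_X|\bar v-c|\le0.
\end{equation}
This is the notion of solution in~\cite{BJ,AP,Panov}. Its well-posedness is known and will be recovered along the way.

\begin{lemma}\label{LemExistence}
For every $\eps>0$ and all measurable data $(\tau_0,\omega,k_0):\R\to\D$, there is an entropy solution of~\eqref{Lag}.
\end{lemma}

The proof is given in the appendix. By~\eqref{TauBounds}, the lemma also provides an entropy solution of~\eqref{ARZLag} with data $(\tau_0,\omega)$.

\section{A relative entropy for the TOM model}\label{SecEntropy}
A \emph{reference state} is a pair of bounded measurable functions $(\hat v,\hat k)$ on a strip $[0,t_*]\times\R$, such that $\hat v$ is Lipschitz continuous and $\hat k$ is Lipschitz continuous in $t$, uniformly in $X$. We write $\hat\tau\coloneqq\Theta(\hat v,\hat k)$ and define
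\[
\eta\coloneqq\big|\tau-\Theta(\hat v,k)\big|+\big|\Theta(\hat v,k)-\hat\tau\big|.
\]
The two terms are the strengths of the first wave and of the contact in the Riemann problem with left state $(\tau,\omega,k)$ and right state $(\hat\tau,\omega,\hat k)$. For a constant equilibrium as reference state, $\eta$ corresponds to the choice $\Phi(v)=|v-\hat v|$ in~\cite[Eq.~(25)]{GM}. By~\eqref{ThetaBounds},
\begin{equation}\label{EtaBounds}
|\tau-\hat\tau|\le\eta,\qquad|v-\hat v|\le\Lambda\eta,\qquad|k-\hat k|\le C\eta,\qquad\eta\le C\big(|\tau-\hat\tau|+|k-\hat k|\big).
\end{equation}
In the following, $\chi_\delta=\delta^{-1}\chi(\cdot/\delta)$ is a smooth, even, nonnegative mollifier with support in $[-\delta,\delta]$.

\begin{lemma}\label{LemRelative}
Let $(\tau,k)$ be an entropy solution, $(\hat v,\hat k)$ a reference state, $\sigma(t,X)$ a bounded measurable function and $\nu\ge M\eps$. Define the residuals
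\[
r_1\coloneqq\partial_t\hat\tau+\frac{\hat\tau-\sigma}{\nu}-\partial_X\hat v,\qquad
r_2\coloneqq\partial_t\hat k-\frac{K(\hat\tau)-\hat k}{\eps}.
\]
Then, in the sense of distributions,
\begin{equation}\label{Relative}
\partial_t\eta-\partial_X|v-\hat v|\le\frac{|\tau-\sigma|-\eta}{\nu}+C\big(|\partial_t\hat v|+|\partial_t\hat k|\big)\eta+|r_1|+C|r_2|.
\end{equation}
\end{lemma}

\begin{proof}
Let $\varphi\ge0$ be a test function. We test~\eqref{Entropy} with the Lipschitz function $\varphi\,\chi_\delta(\hat v-c)$ and integrate over $c\in\R$. An integration by parts in $c$ gives
\begin{multline*}
0\le\iiint\chi_\delta(\hat v-c)\Big[\big|\tau-\Theta(c,k)\big|\partial_t\varphi-|v-c|\partial_X\varphi\\
+\sgn(v-c)\big(\partial_X\hat v-\Theta_c(c,k)\partial_t\hat v-\Theta_k(c,k)\partial_tk\big)\varphi\Big]\dd c\dd X\dd t.
\end{multline*}
Since $\chi$ is even, the limit $\delta\to0$ yields
\[
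\partial_t\big|\tau-\Theta(\hat v,k)\big|-\partial_X|v-\hat v|\le S_1\big(\partial_X\hat v-\partial_t[\Theta(\hat v,k)]\big)
\quad\text{for}\quad S_1\coloneqq\sgn(v-\hat v).
\]
The function $\zeta\coloneqq\Theta(\hat v,k)-\hat\tau$ is Lipschitz continuous in time. We put $S_2\coloneqq\sgn\zeta$ and $S\coloneqq S_2-S_1$. Adding $\partial_t|\zeta|=S_2\partial_t\zeta$ leads to
\begin{equation}\label{Rel1}
\partial_t\eta-\partial_X|v-\hat v|\le S\,\partial_t\zeta+S_1\frac{\hat\tau-\sigma}{\nu}+|r_1|.
\end{equation}
Since $\Theta_c$ and $\Theta_k$ are Lipschitz continuous, we have
\[
\Big|\partial_t\zeta-\Theta_k(\hat v,k)\frac{R(v,k)-R(\hat v,\hat k)}{\eps}\Big|
\le C\big(|\partial_t\hat v|+|\partial_t\hat k|\big)|k-\hat k|+C|r_2|.
\]
The definition of $S$ implies $S(v-\hat v)\le0$ and $S\zeta\ge0$. Hence, the monotonicity of $R$ in its first argument and formula~\eqref{Rformula} give
\[
S\big(R(v,k)-R(\hat v,\hat k)\big)\le S\big(R(\hat v,k)-R(\hat v,\hat k)\big)
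=S\big(b(\hat\tau+\zeta)-b(\hat\tau)\big)\le-\min|b'|\,S\zeta.
\]
With~\eqref{ThetaBounds}, \eqref{EtaBounds} and $\nu\ge M\eps$, we conclude that
\begin{equation}\label{Rel2}
S\,\partial_t\zeta\le-\frac{S\zeta}{\nu}+C\big(|\partial_t\hat v|+|\partial_t\hat k|\big)\eta+C|r_2|.
\end{equation}
Finally, $\eta=S_1(\tau-\hat\tau-\zeta)+S_2\zeta=S_1(\tau-\hat\tau)+S\zeta$, so that
\[
-S\zeta+S_1(\hat\tau-\sigma)=S_1(\tau-\sigma)-\eta\le|\tau-\sigma|-\eta.
\]
The claim follows by inserting~\eqref{Rel2} into~\eqref{Rel1}.
\end{proof}

We integrate~\eqref{Relative} over the shrinking intervals $I_t\coloneqq[X_1,X_2-\Lambda t]$, where $X_1<X_2$ are arbitrary. Since $0\le|v-\hat v|\le\Lambda\eta$, both boundary terms are nonpositive. Hence, the distributional derivative of the continuous function $t\mapsto\int_{I_t}\eta\dd X$ is bounded by the integral over $I_t$ of the right-hand side of~\eqref{Relative}. For $\sigma=\hat\tau$, the first term on that side is nonpositive, and Gronwall's lemma gives
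\begin{equation}\label{WeakStrong}
\int_{I_t}\eta(t)\dd X\le e^{CLt}\Big(\int_{I_0}\eta(0)\dd X+C\int_0^t\!\!\int_{I_s}|\partial_t\hat\tau-\partial_X\hat v|+|r_2|\dd X\dd s\Big)
\end{equation}
with $L\coloneqq\|\partial_t\hat v\|_\infty+\|\partial_t\hat k\|_\infty$. In particular, an entropy solution coincides on $I_t$ with any Lipschitz solution that has the same data on $I_0$.

\section{Relaxation limit and first-order correction}\label{SecRelax}

\subsection{The time-discrete Aw-Rascle-Zhang model}
The ARZ solution contains shocks and cannot serve as a reference state. We replace it by the implicit Euler scheme
\begin{equation}\label{Euler}
\frac{\sigma^n-\sigma^{n-1}}{\nu}=\partial_Xc^n\quad\text{for } n\ge1,\qquad\text{where}\quad \sigma^n=\theta(c^n)\quad\text{for } n\ge0.
\end{equation}
Its velocities $c^n$ are Lipschitz continuous, even if $\omega$ is only measurable.

\begin{lemma}\label{LemEuler}
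Let $\nu>0$ and let $c^0:\R\to[v_-,v_+]$ be Lipschitz continuous with $\V\coloneqq\TV(c^0)<\infty$. Then, there are Lipschitz functions $c^n:\R\to[v_-,v_+]$ that solve~\eqref{Euler} and satisfy
\[
\TV(c^n)\le\V\qquad\text{and}\qquad\|\sigma^n-\sigma^{n-1}\|_{L^1(\R)}\le\nu\V.
\]
\end{lemma}

\begin{proof}
Let $c^{n-1}$ be given. We solve $\nu c'=\theta(c)-\theta(c^{n-1})$ on $(-\infty,j]$ with $c(j)=v_-$. The right-hand side is measurable in $X$, Lipschitz continuous in $c$, and has the sign of $c-c^{n-1}$. Hence, the solution stays in $[v_-,v_+]$ as $X$ decreases, and it is Lipschitz continuous uniformly in $j$. For $j\to\infty$, a subsequence converges locally uniformly to a solution $c^n$ on $\R$. The sign property implies
\[
|\partial_Xc^n|=\sgn(c^n-c^{n-1})\,\partial_Xc^n\le\partial_X|c^n-c^{n-1}|+|\partial_Xc^{n-1}|,
\]
and therefore $\int_{-\infty}^Y|\partial_Xc^n|\dd X\le|c^n-c^{n-1}|(Y)+\TV(c^{n-1})$ for all $Y$. In particular, $|c^n-c^{n-1}|\le\Lambda\nu|\partial_Xc^n|$ is integrable, so it tends to zero along a sequence $Y\to\infty$. This gives $\TV(c^n)\le\TV(c^{n-1})$. The second bound follows from~\eqref{Euler}.
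\end{proof}

We denote the initial deviation from equilibrium by $g\coloneqq k_0-K(\tau_0)=h_0-\HH(\rho_0)$ and set
\[
m(\eps)\coloneqq\sup_{|\xi|\le\eps}\int_{I_0}|\omega(X+\xi)-\omega(X)|+|g(X+\xi)-g(X)|\dd X.
\]

\begin{lemma}\label{LemCompare}
Let $(\tau,k)$ be an entropy solution and let $\sigma^n$ be given by Lemma~\ref{LemEuler} with $\nu\ge M\eps$. Then, for all $n\ge0$ and $t\ge0$,
\[
\|\tau(t)-\sigma^n\|_{L^1(I_t)}\le C\Big(\|\tau_0-\sigma^0\|_{L^1(I_0)}+m(\eps)+\eps\V+\V\sqrt{(n\nu-t)^2+\nu t}\,\Big).
\]
\end{lemma}

\begin{proof}
We write $\|\cdot\|$ for the norm in $L^1(I_0)$ and put $B\coloneqq m(\eps)+\eps\V$ and $\gamma\coloneqq e^{-t/\eps}$.

\emph{Step 1: Reference states.} We add the initial layer to the Euler scheme by setting
\[
y^n\coloneqq q\big(b(\sigma^n)\big)-q\big(b(\sigma^n)+\gamma g\big),\qquad
\hat k^n\coloneqq K(\sigma^n)+\gamma g,\qquad
\hat v^n\coloneqq c^n+\chi_\eps*y^n,
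\]
where the convolution acts on $X$. These are reference states with $|\partial_t\hat v^n|+|\partial_t\hat k^n|\le C\gamma/\eps$. The expressions
\[
\frac{y^n}{\gamma}=-g\int_0^1q'\big(b(\sigma^n)+s\gamma g\big)\dd s
\qquad\text{and}\qquad
\frac{\eps\,\partial_ty^n}{\gamma}=g\,q'\big(b(\sigma^n)+\gamma g\big)
\]
are Lipschitz functions of the bounded quantities $\sigma^n=p^{-1}(\omega-c^n)$ and $g$, uniformly in $t$. By Lemma~\ref{LemEuler}, a translation by at most $\eps$ changes them by at most $CB$ in $L^1(I_0)$. Hence,
\[
\|\chi_\eps*y^n-y^n\|+\eps\|\partial_t(\chi_\eps*y^n-y^n)\|+\eps\|\partial_X(\chi_\eps*y^n)\|\le C\gamma B.
\]
By construction, $\Theta(c^n+y^n,\hat k^n)=\sigma^n$, which does not depend on time. We subtract this identity from $\hat\tau^n=\Theta(\hat v^n,\hat k^n)$. The Lipschitz continuity of $\Theta$, $\Theta_c$ and $\Theta_k$ then gives
\begin{equation}\label{Layer}
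\|\hat\tau^n-\sigma^n\|+\eps\|\partial_t\hat\tau^n\|\le C\gamma B.
\end{equation}

\emph{Step 2: A recursion.} For $n\ge1$, we apply Lemma~\ref{LemRelative} with $\sigma=\hat\tau^{n-1}$. By~\eqref{Euler}, the residuals are
\[
r_1=\partial_t\hat\tau^n+\frac{(\hat\tau^n-\sigma^n)-(\hat\tau^{n-1}-\sigma^{n-1})}{\nu}-\partial_X(\chi_\eps*y^n),\qquad
r_2=\frac{K(\sigma^n)-K(\hat\tau^n)}{\eps}.
\]
Since $\nu\ge\eps$, both have norm at most $C\gamma B/\eps$. For $n=0$, we take $\sigma=\hat\tau^0$. Then $r_2$ is as before, and $r_1=\partial_t\hat\tau^0-\partial_X\hat v^0$ has norm at most $\V+C\gamma B/\eps$. Let $\eta^n$ be the relative entropy with respect to $(\hat v^n,\hat k^n)$ and $e_n(t)\coloneqq\int_{I_t}\eta^n\dd X$. Since $|\tau-\hat\tau^{n-1}|\le\eta^{n-1}$, we obtain
\[
e_n'\le\frac{e_{n-1}-e_n}{\nu}+C_1\frac\gamma\eps(e_n+B)\quad\text{for }n\ge1,\qquad
e_0'\le\V+C_1\frac\gamma\eps(e_0+B).
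\]
Therefore, the functions $f_n\coloneqq(e_n+B)e^{-C_1(1-\gamma)}$ satisfy
\begin{equation}\label{Recursion}
f_n'\le\frac{f_{n-1}-f_n}{\nu}\quad\text{for }n\ge1,\qquad f_0'\le\V.
\end{equation}
We have $k_0-\hat k^n(0)=K(\tau_0)-K(\sigma^n)$. Hence, \eqref{EtaBounds}, \eqref{Layer} and Lemma~\ref{LemEuler} show that
\[
f_n(0)\le A+C_2\V n\nu\qquad\text{for}\quad A\coloneqq C_2\big(\|\tau_0-\sigma^0\|+B\big)\quad\text{and some } C_2\ge1.
\]

\emph{Step 3: A supersolution.} The functions $\psi_n(t)\coloneqq\sqrt{(n\nu-t)^2+\nu t}$ satisfy $\psi_n(0)=n\nu$, $\psi_0(t)\ge t$ and
\[
\psi_n'=\frac{\psi_{n-1}^2-\psi_n^2}{2\nu\psi_n}\ge\frac{\psi_{n-1}-\psi_n}{\nu}\qquad\text{for }n\ge1.
\]
Let $u_n\coloneqq f_n-A-C_2\V\psi_n$. By~\eqref{Recursion}, we have $u_0\le0$ and $\nu u_n'\le u_{n-1}-u_n$ with $u_n(0)\le0$. Induction gives $u_n\le0$ for all $n$. The claim follows from $\|\tau(t)-\sigma^n\|_{L^1(I_t)}\le e_n(t)+CB\le Cf_n(t)$.
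\end{proof}

\subsection{Convergence to the Aw-Rascle-Zhang model}

\begin{theorem}\label{ThMain}
Assume~\eqref{SC} and let $(\tau_0,\omega,k_0):\R\to\D$ be measurable. Then, the ARZ model has a unique entropy solution $\bar\tau$ with data $(\tau_0,\omega)$, and the relaxed model has a global entropy solution for every $\eps>0$. Let $(\tau^\eps,k^\eps)$ be any family of such solutions and define
\[
E^\eps\coloneqq|\tau^\eps-\bar\tau|+\big|h^\eps-\HH(1/\bar\tau)-e^{-t/\eps}g\big|.
\]
Let $(\rho^\eps,z^\eps)$ and $(\bar\rho,\bar z)$ be the conserved variables of~\eqref{TOM} and~\eqref{ARZ} in Eulerian coordinates.
\begin{enumerate}
\item[(i)] For $\eps\to0$, we have $E^\eps(t)\to0$ in $L^1_\loc(\R)$, uniformly on bounded time intervals, and $(\rho^\eps,z^\eps)(t)\to(\bar\rho,\bar z)(t)$ in $L^1_\loc(\R)$ for every $t\ge0$.
\item[(ii)] If $\T\coloneqq\TV(\tau_0)+\TV(\omega)+\TV(k_0)$ is finite, then for all $t\ge0$ and $\eps>0$
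\begin{align}
\|E^\eps(t)\|_{L^1(\R)}&\le C\,\T\big(\sqrt{\eps t}+\eps\big),\label{RateLag}\\
\big\|(\rho^\eps,z^\eps)(t)-(\bar\rho,\bar z)(t)\big\|_{L^1(\R)}&\le C\,\T(1+\T)\big(\sqrt{\eps t}+\eps\big).\label{RateEul}
\end{align}
\end{enumerate}
\end{theorem}

\begin{proof}
Existence is Lemma~\ref{LemExistence}.

\emph{Step 1: The spacing.} Let $\bar\tau$ be any entropy solution of~\eqref{ARZLag}. It solves~\eqref{Lag} with $\h$ replaced by $\HH$, for every $\eps$. This replacement does not increase $M$, $\Lambda$ or $m(\eps)$, and it leaves the scheme~\eqref{Euler} unchanged. Hence, Lemma~\ref{LemCompare} applies to $\tau^\eps$ and to $\bar\tau$ with the same sequence $\sigma^n$. We choose $\nu=M\eps$ and $n=\lfloor t/\nu\rfloor$. With $\bar v_0\coloneqq\omega-p(\tau_0)\in[v_-,v_+]$, the triangle inequality gives
\begin{equation}\label{Master}
\|\tau^\eps(t)-\bar\tau(t)\|_{L^1(I_t)}\le C\Big(\|\bar v_0-c^0\|_{L^1(I_0)}+m(\eps)+\TV(c^0)\big(\sqrt{\eps t}+\eps\big)\Big).
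\end{equation}
We let first $\eps\to0$, so that $m(\eps)\to0$, and then $c^0\to\bar v_0$ in $L^1(I_0)$. This proves $\tau^\eps(t)\to\bar\tau(t)$ in $L^1_\loc$, uniformly on bounded time intervals. In particular, $\bar\tau$ is unique.

If $\T<\infty$, we take mollifications of $\bar v_0$ for $c^0$. Then $\TV(c^0)\le C\T$ and $m(\eps)\le C\T\eps$. Letting $c^0\to\bar v_0$ and exhausting $\R$ by the intervals $I_t$, we obtain~\eqref{RateLag} for the first term of $E^\eps$. Moreover, Lemma~\ref{LemCompare} shows that $\sigma^{\lfloor t/\nu\rfloor}\to\bar\tau(t)$ in $L^1_\loc$ for $\eps\to0$ and $c^0\to\bar v_0$. Therefore, Lemma~\ref{LemEuler} implies
\begin{equation}\label{LimitBV}
\TV\big(\bar v(t)\big)\le C\T\qquad\text{and}\qquad\|\bar\tau(t)-\bar\tau(s)\|_{L^1(\R)}\le C\T|t-s|.
\end{equation}

\emph{Step 2: The hesitation.} Solving the second equation of~\eqref{Lag} yields
\[
k^\eps(t)-K\big(\bar\tau(t)\big)-e^{-t/\eps}g
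=e^{-t/\eps}\Big[K(\tau_0)-K\big(\bar\tau(t)\big)\Big]
+\int_0^t\frac{e^{-(t-s)/\eps}}{\eps}\Big[K\big(\tau^\eps(s)\big)-K\big(\bar\tau(t)\big)\Big]\dd s.
\]
By Step~1 and the continuity of $\bar\tau$ in time, the right-hand side tends to zero in $L^1_\loc$, uniformly on bounded time intervals. If $\T<\infty$, its $L^1$-norm is at most $C\T(\sqrt{\eps t}+\eps)$ by Step~1 and~\eqref{LimitBV}. Since $h^\eps-b(\bar\tau)=k^\eps-K(\bar\tau)+a(\tau^\eps)-a(\bar\tau)$, both statements on $E^\eps$ follow.

\emph{Step 3: Eulerian coordinates.} Fix $t$. The positions $x^\eps(t,\cdot)$ and $\bar x(t,\cdot)$ are uniformly bi-Lipschitz. We denote their inverses by $X^\eps$ and $\bar X$. The difference $d\coloneqq x^\eps-\bar x=\int_0^t(v^\eps-\bar v)\dd s$ satisfies
\begin{equation}\label{Position}
|d|\le C\int_0^tE^\eps(s)\dd s+C\eps\qquad\text{and}\qquad\partial_Xd=\tau^\eps-\bar\tau.
\end{equation}
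With $U\coloneqq(1,\omega)/\bar\tau(t)$, we have
\begin{equation}\label{Split}
\big|(\rho^\eps,z^\eps)-(\bar\rho,\bar z)\big|(t,x)\le CE^\eps\big(t,X^\eps(x)\big)+\big|U(X^\eps(x))-U(\bar X(x))\big|.
\end{equation}
The first term is controlled by a change of variables. By~\eqref{Position}, the equi-Lipschitz functions $d$ tend to zero in $L^1_\loc$, so $X^\eps\to\bar X$ locally uniformly. Approximating $U$ in $L^1_\loc$ by continuous functions shows that the second term tends to zero in $L^1_\loc$. This completes~(i).

If $\T<\infty$, the integral in~\eqref{Position} belongs to $L^1(\R)$. Hence, $\inf_X|d|\le C\eps$ and
\[
\sup_x|X^\eps-\bar X|\le\rho_+\sup_X|d|\le C\eps+C\|\tau^\eps(t)-\bar\tau(t)\|_{L^1(\R)}\eqqcolon\ell.
\]
The second term in~\eqref{Split} is bounded by the variation of $U$ on $[\bar X(x)-\ell,\bar X(x)+\ell]$. Its integral is thus at most $C\ell\TV(U)$. Since $\TV(U)\le C\T$ by~\eqref{LimitBV}, estimate~\eqref{RateEul} follows from~\eqref{RateLag}.
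\end{proof}

The theorem covers every entropy solution, so uniqueness for fixed $\eps$ is not needed. No genuine nonlinearity is assumed, and the coefficient $\mu$ may vanish on parts of $J$. The initial hesitation enters only through the layer $e^{-t/\eps}g$. In particular, the limit starts with the velocity $\omega-P(\rho_0)$, which differs from the initial velocity of the TOM model unless $g=0$.

\subsection{Validity of the Chapman-Enskog expansion}
System~\eqref{CEEuler} transports $\rho$ and $z$ with the velocity $V+\eps\mu\partial_xV$. In its Lagrangian coordinates, it takes the form
\begin{equation}\label{CELag}
\partial_t\tau=\partial_X\big(V+\eps\beta(\tau)\partial_XV\big)
\qquad\text{for}\quad V=\omega-p(\tau),\quad\beta\coloneqq\rho\mu=q'(b)K'\ge0.
\end{equation}
For smooth solutions of a class of relaxation systems, an error of order $\eps^2$ is established in~\cite{YY}. In our setting, such a bound follows from~\eqref{WeakStrong}, for all entropy solutions and also where $\mu$ vanishes.

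\begin{theorem}\label{ThCE}
Assume~\eqref{SC} and let $q,\h,\HH$ be of class $C^\infty$. Let the data $(\tau_0,\omega,k_0):\R\to\D$ be smooth, with compactly supported derivatives and $k_0=K(\tau_0)$. Suppose that $\bar\tau$ is smooth on $[0,t_*]\times\R$ and that $1/\bar\tau$ takes values in the interior of $J$. Let $\tau^{(1)}$ solve
\[
\partial_t\tau^{(1)}+\partial_X\big(p'(\bar\tau)\tau^{(1)}\big)=\partial_X\big(\beta(\bar\tau)\partial_X\bar v\big),\qquad\tau^{(1)}(0)=0.
\]
Then, $\hat\tau\coloneqq\bar\tau+\eps\tau^{(1)}$ satisfies~\eqref{CELag} up to a residual $\OO(\eps^2)$. For small $\eps$ and $t\le t_*$, every entropy solution of~\eqref{Lag} satisfies
\begin{align}
\|\tau^\eps(t)-\hat\tau(t)\|_{L^1(\R)}&\le C_*\eps^2,\label{CE1}\\
\big\|\big(h^\eps-\HH(1/\tau^\eps)+\eps K'(\bar\tau)\partial_X\bar v\big)(t)\big\|_{L^1(\R)}&\le C_*\big(\eps^2+\eps e^{-t/\eps}\big),\label{CE2}
\end{align}
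where $C_*$ is independent of $\eps$. Estimate~\eqref{CE1} remains true if $\hat\tau$ is replaced by any classical solution of~\eqref{CELag} with initial value $\tau_0$ and density in $J$.
\end{theorem}

\begin{proof}
By the finite speed of propagation, $\tau^{(1)}$ and the derivatives of $\bar\tau$ are smooth and vanish outside a compact set. All remainders below are supported in this set, and their bounds also hold after one differentiation in $X$. The statement on the residual follows from Taylor's formula.

Let $\hat k$ solve $\eps\partial_t\hat k=K(\hat\tau)-\hat k$ with $\hat k(0)=k_0$, so that $r_2=0$. Then, $u\coloneqq\hat k-K(\hat\tau)$ is given by
\[
u(t)=-\int_0^te^{-(t-s)/\eps}\,\partial_sK\big(\hat\tau(s)\big)\dd s
=-\eps K'(\bar\tau)\partial_X\bar v+\OO\big(\eps^2+\eps e^{-t/\eps}\big).
\]
In particular, $\partial_t\hat k=-u/\eps$ is bounded uniformly in $\eps$. So is the time derivative of the velocity
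\[
\hat v\coloneqq\omega-q\big(b(\hat\tau)+u\big)=\bar v-\eps p'(\bar\tau)\tau^{(1)}+\eps\beta(\bar\tau)\partial_X\bar v+\OO\big(\eps^2+\eps e^{-t/\eps}\big).
\]
The equation for $\tau^{(1)}$ gives $\partial_t\hat\tau-\partial_X\hat v=\OO(\eps^2+\eps e^{-t/\eps})$, whose norm in $L^1([0,t_*]\times\R)$ is $\OO(\eps^2)$. Since $\eta(0)=0$, estimate~\eqref{WeakStrong} yields $\|\eta(t)\|_{L^1(\R)}\le C_*\eps^2$. With~\eqref{EtaBounds} and $h^\eps-b(\tau^\eps)=k^\eps-K(\tau^\eps)$, this proves~\eqref{CE1} and~\eqref{CE2}.

For the last claim, we write~\eqref{CELag} as $\partial_t\tau=\partial_XF(\tau,X)+\eps\partial_X^2G(\tau)$ with $F=\omega-p(\tau)+\eps\beta(\tau)\omega'$ and $G'=-\beta p'\ge0$. For a classical solution $\tau$, Kato's inequality gives
\[
\partial_t|\tau-\hat\tau|\le\partial_X\Big[\sgn(\tau-\hat\tau)\big(F(\tau,X)-F(\hat\tau,X)\big)\Big]+\eps\,\partial_X^2\big|G(\tau)-G(\hat\tau)\big|+|r|,
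\]
where $r$ is the residual of $\hat\tau$. We test with $1/\cosh(X/N)$, apply Gronwall's lemma and let $N\to\infty$. This yields $\|\tau(t)-\hat\tau(t)\|_{L^1(\R)}\le C_*\eps^2$.
\end{proof}

\begin{remark}
A weak form of~\eqref{CE2} survives the formation of shocks. In the setting of Theorem~\ref{ThMain}, the quotient $\big(h^\eps-\HH(1/\tau^\eps)\big)/\eps=-\partial_tk^\eps$ converges to $-\partial_tK(\bar\tau)$ in the sense of distributions on $t>0$. Where $\bar\tau$ is smooth, this limit equals $-K'(\bar\tau)\partial_X\bar v$.
\end{remark}

\subsection{Relaxation to the Lighthill-Whitham-Richards model}
The next step of the hierarchy is a special case. Given a pressure $\widetilde P$ and an equilibrium velocity $V_{\rm eq}$, we choose $q(h)=h$, $\omega\equiv0$, $\h=\widetilde P$ and $\HH=-V_{\rm eq}$. Then $h=-v$ and $k=-v-\widetilde P(\rho)$, so that~\eqref{Lag} becomes the inhomogeneous ARZ model
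\[
\partial_t\tau-\partial_Xv=0,\qquad\partial_t\big(v+\widetilde P(\rho)\big)=\frac{V_{\rm eq}(\rho)-v}{\eps}.
\]
The limit~\eqref{ARZLag} is the LWR model, and $\D$ is the invariant rectangle of~\cite{GM}. Hence, for solutions in the sense of Definition~\ref{DefEntropy}, Theorem~\ref{ThMain} extends the convergence in~\cite[Th.~1.1]{GM} to measurable data and to the non-strict condition $0<-V_{\rm eq}'\le\widetilde P'$. For data of bounded variation, it adds the rate~\eqref{RateLag}.

\section{Discussion of the rate and of the sub-characteristic condition}\label{SecSharp}
We now bound the error from below. The argument combines Whitham's linear analysis~\cite{Whitham} with data that consist of many small waves, an idea familiar from lower bounds for monotone schemes~\cite{Sabac}.

\begin{theorem}\label{ThSharp}
Let $\rho_*=1/\tau_*$ be an interior point of $J$ with $\HH'(\rho_*)\ne\h'(\rho_*)$ and let $\omega$ be constant. Condition~\eqref{SC} is not assumed. There is $\delta>0$ such that for all $t>0$, $0<\eps\le\delta t$ and $\T_0>0$ there are data $\tau_0\in\tau_*+C_c^\infty(\R)$ and $k_0=K(\tau_0)$ with $\TV(\tau_0)=\T_0$, for which~\eqref{Lag} and the ARZ model have classical solutions on $[0,t]$ with
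\[
\|\tau^\eps(t)-\bar\tau(t)\|_{L^1(\R)}\ge
\begin{cases}
\delta\,\T_0\sqrt{\eps t}&\text{if }\ \HH'(\rho_*)<\h'(\rho_*),\\
\delta\,\T_0\,\eps\,e^{\delta t/\eps}&\text{if }\ \HH'(\rho_*)>\h'(\rho_*).
\end{cases}
\]
The solutions can be chosen arbitrarily close to the constant equilibrium in $C^1([0,t]\times\R)$.
\end{theorem}

\begin{proof}
Let $\mathcal Ff(\xi)=\int f(X)e^{-i\xi X}\dd X$, and fix $f\in C_c^\infty(\R)$ with $\TV(f)=1$ and $\mathcal Ff(1)\ne0$. We first consider a single wave $\tau_0=\tau_*+\alpha f(\xi X)$ and let $\alpha\downarrow0$, while $\eps$, $t$ and $\xi>0$ are fixed. Near the constant state, \eqref{Lag} is the diagonal system
\[
\Theta_c\,\partial_tv-\partial_Xv=-\Theta_k\frac{R}{\eps},\qquad\partial_tk=\frac R\eps
\]
with $C^1$ coefficients. The method of characteristics~\cite[Ch.~3]{Bressan} provides, for small $\alpha$, a $C^1$ solution on $[0,t]$. It differs from the constant state by $\OO(\alpha)$ in $C^1$, and only on a compact set that is independent of $\alpha$. The same holds for the ARZ model. Hence, both perturbations solve the linearized systems up to compactly supported remainders $\OO(\alpha^2)$.

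Let $\lambda\coloneqq-q'(b(\tau_*))a'(\tau_*)>0$ and $\bar\lambda\coloneqq-p'(\tau_*)>0$. The linearized ARZ model is $\partial_t\phi=\bar\lambda\partial_X\phi$. Eliminating $k$ from the linearization of~\eqref{Lag} with equilibrium data gives
\[
\partial_t\phi-\bar\lambda\partial_X\phi+\eps\,\partial_t\big(\partial_t\phi-\lambda\partial_X\phi\big)=0,\qquad
\partial_t\phi(0)=\bar\lambda\,\partial_X\phi(0).
\]
Let $\kappa\coloneqq\eps\xi$ be small. The roots of $s^2+(1-i\lambda\kappa)s-i\bar\lambda\kappa=0$ are
\[
s_1=i\bar\lambda\kappa-\bar\lambda(\lambda-\bar\lambda)\kappa^2+\OO(\kappa^3)\qquad\text{and}\qquad s_2=-1+\OO(\kappa).
\]
At time $t$, the Fourier mode $\xi$ has been multiplied by
\[
\Gamma=(1-\vartheta)e^{s_1t/\eps}+\vartheta e^{s_2t/\eps}\qquad\text{with}\quad\vartheta=\frac{i\bar\lambda\kappa-s_1}{s_2-s_1}=\OO(\kappa^2).
\]
At the fixed frequency $\xi$, the remainders contribute $\OO(\alpha^2)$ by Duhamel's formula. Since the $L^1$-norm dominates the Fourier transform, we obtain
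\begin{equation}\label{Lower}
\|\tau^\eps(t)-\bar\tau(t)\|_{L^1(\R)}\ge\frac{\alpha}{\xi}\,|\mathcal Ff(1)|\,\big|\Gamma-e^{i\bar\lambda\xi t}\big|-\OO(\alpha^2).
\end{equation}
The difference $\lambda-\bar\lambda$ has the sign of $\h'(\rho_*)-\HH'(\rho_*)$. If it is positive, we choose $\xi=1/\sqrt{\eps t}$. Then $|\Gamma|\to e^{-\bar\lambda(\lambda-\bar\lambda)}<1$ for $\eps/t\to0$. If it is negative, we fix $\kappa>0$ so small that $\operatorname{Re}s_1>0>\operatorname{Re}s_2$ and $|\vartheta|\le1/2$, and we choose $\xi=\kappa/\eps$. Then $2|\Gamma|\ge e^{t\operatorname{Re}s_1/\eps}-1$. In both cases, \eqref{Lower} gives the claimed bound with $\alpha$ in place of $\T_0$, for all sufficiently small $\alpha$.

Finally, we take $\alpha=\T_0/N$ with a large integer $N$ and place $N$ copies of the wave so far apart that they do not interact up to time $t$. Their total variations and their errors add up.
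\end{proof}

If~\eqref{SC} fails, it fails at an interior point of $J$. The second bound then shows that smooth data of arbitrarily small total variation, depending on $\eps$, produce errors that diverge for $\eps\to0$. In this sense, \eqref{SC} is necessary and sufficient for the estimate~\eqref{RateLag}.

Now let~\eqref{SC} hold, with strict inequality at an equilibrium in $\D$ whose velocity lies in $(v_-,v_+)$. The data of Theorem~\ref{ThSharp} can then be taken in $\D$, and by~\eqref{WeakStrong} every entropy solution equals the classical one up to time $t$. Hence, \eqref{RateLag} is optimal in $\eps$, $t$ and $\T$ for $\eps\le\delta t$.

No better rate holds for all fixed data either. Given $t>0$ and a positive function $r(\eps)=o(\sqrt\eps)$, choose $\eps_j\to0$ with $2^{-j}\sqrt{\eps_j}/r(\eps_j)\to\infty$. Place the perturbations of Theorem~\ref{ThSharp} for $\eps=\eps_j$ and $\T_0=2^{-j}$ side by side, with gaps longer than $2\Lambda t$. The resulting datum has finite total variation. Applying~\eqref{WeakStrong} around the $j$-th perturbation shows that $\|\tau^{\eps_j}(t)-\bar\tau(t)\|_{L^1(\R)}/r(\eps_j)\to\infty$.

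\section{Summary}
We have shown that the third-order model of Gerster and Visconti relaxes to the Aw-Rascle-Zhang model for large, discontinuous and ill-prepared data. For data of bounded variation, the error is of the optimal order $\sqrt{\eps t}$ after the initial layer, and the sub-characteristic condition is exactly what this estimate requires. While the limit is smooth, the first-order correction is accurate to order $\eps^2$. Both upper bounds come from one relative entropy inequality. Solutions with vacuum and the uniqueness of entropy solutions for fixed $\eps$ have not been treated.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
We obtain entropy solutions as limits of the microscopic model~\eqref{Micro}, as is done for the ARZ and multiclass models in~\cite{AKMR,BR}. Compactness comes from Kru\v{z}kov's doubling of the time variable. Here, $\eps$ is fixed, and constants may depend on $\eps$ but not on the car length $\Delta\le1$.

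\begin{proof}[Proof of Lemma~\ref{LemExistence}]
\emph{Step 1: Invariance of $\D$.} Along a sequence $\Delta\to0$, we approximate the data in $L^1_\loc$ by $\D$-valued functions that are constant on the cells $[i\Delta,(i+1)\Delta)$. We identify such functions with sequences and write $Df_i\coloneqq(f_{i+1}-f_i)/\Delta$. Model~\eqref{Micro} reads $\dot\tau=Dv$, $\eps\dot k=R(v,k)$ with $\tau=\Theta(v,k)$, or
\[
\dot v_i=\frac{1}{\Theta_c(v_i,k_i)}\Big(Dv_i-\Theta_k(v_i,k_i)\frac{R(v_i,k_i)}{\eps}\Big),\qquad\dot k_i=\frac{R(v_i,k_i)}{\eps}.
\]
Suppose that all states lie in $\D$. If $v_i=v_+$, then $Dv_i\le0$ and $R(v_+,k_i)\ge0$, so $\dot v_i\le0$. If $k_i=K(\theta(v_+))$, then $R(v_i,k_i)\le R(v_+,k_i)=0$, so $\dot k_i\le0$. The lower bounds are symmetric. We truncate all arguments on the right-hand side to their admissible intervals and obtain a Lipschitz system in $\ell^\infty$. By these signs, no component of its global solution leaves its interval. Hence, it solves the original system and stays in $\D$. In particular, $|\dot k|\le C$.

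Since $\sgn(f)Df\le D|f|$, every time-independent sequence $c$ satisfies
\begin{equation}\label{Discrete}
\partial_t\big|\tau-\Theta(c,k)\big|-D|v-c|\le\sgn(v-c)\big(Dc-\Theta_k(c,k)\dot k\big).
\end{equation}

\emph{Step 2: Continuity at $t=0$.} We use the norm $\|f\|\coloneqq\sum_i\Delta e^{-|i\Delta|}|f_i|$. Summation by parts gives $\sum_i\Delta e^{-|i\Delta|}D|f|_i\le2\|f\|$. Let $c$ consist of the grid values of a bounded Lipschitz function. Then~\eqref{Discrete} and Gronwall's lemma imply
\[
\|v(s)-v(0)\|\le C\|v(0)-c\|+Cs\big(1+\operatorname{Lip}(c)\big)\qquad\text{for }s\le1.
\]
Since the initial velocities converge in $L^1_\loc$ and $c$ is arbitrary, we obtain
\begin{equation}\label{Initial}
\lim_{\delta\to0}\ \limsup_{\Delta\to0}\ \sup_{s\le\delta}\|v(s)-v(0)\|=0.
\end{equation}

\emph{Step 3: Continuity for $t>0$.} Let $v,k$ be evaluated at time $t$, and let $\tilde v,\tilde k$ be their values at time $t+s$ with $s\ge0$. We define
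\[
Q(t,s)\coloneqq\big|\Theta(v,k)-\Theta(\tilde v,k)\big|\qquad\text{and}\qquad\widetilde Q(t,s)\coloneqq\big|\Theta(v,\tilde k)-\Theta(\tilde v,\tilde k)\big|.
\]
Both are comparable to $|v-\tilde v|$. Since $|k-\tilde k|\le Cs$ and $\Theta_c$ is Lipschitz continuous, we have $|\widetilde Q-Q|\le C_3sQ$. Furthermore,
\begin{align*}
(\partial_t-\partial_s)Q+\partial_s\widetilde Q
&=\sgn(v-\tilde v)\Big(D(v-\tilde v)+\frac{\Theta_k(v,\tilde k)R(\tilde v,\tilde k)-\Theta_k(\tilde v,k)R(v,k)}{\eps}\Big)\\
&\le D|v-\tilde v|+C(Q+s).
\end{align*}
We integrate over $0\le s\le\delta e^{-C_3t}$. The boundary term at $s=0$ vanishes, and the one at the upper end is $Q-\widetilde Q-C_3sQ\le0$. Hence,
\[
Y(t)\coloneqq\frac1\delta\int_0^{\delta e^{-C_3t}}\|Q(t,s)\|\dd s\qquad\text{satisfies}\qquad Y'\le C(Y+\delta).
\]
By Gronwall's lemma and~\eqref{Initial}, the averages $v_\delta(t)\coloneqq\delta^{-1}\int_0^\delta v(t+s)\dd s$ satisfy
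\begin{equation}\label{Average}
\lim_{\delta\to0}\ \limsup_{\Delta\to0}\ \sup_{t\le t_*}\|v_\delta(t)-v(t)\|=0\qquad\text{for every }t_*>0.
\end{equation}

\emph{Step 4: Passage to the limit.} Since $Dv_\delta=(\tau(t+\delta)-\tau(t))/\delta$, we have $|\partial_tv_\delta|+|Dv_\delta|\le C/\delta$. By the Arzel\`a-Ascoli theorem and~\eqref{Average}, a subsequence of the velocities converges in $C([0,t_*];L^1_\loc)$ for every $t_*$. Gronwall's lemma for $\eps\dot k=R(v,k)$ gives the same convergence for $k$, and hence for $\dot k$ and $\tau=\Theta(v,k)$. The limit takes values in $\D$, attains the data and solves~\eqref{Lag}.

For constant $c$, inequality~\eqref{Discrete} passes to the limit~\eqref{Entropy} whenever the level set $\{v=c\}$ of the limit has measure zero. This excludes at most countably many values. For an excluded value, we approximate $c$ from above and from below by admissible ones and take the mean of the two limiting inequalities.
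\end{proof}

\end{document}
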